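\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\bn}{\ensuremath{\mathcal{B}}}
\newcommand{\yes}{{\em yes}}
\newcommand{\no}{{\em no}}
\newcommand{\pp}{\ensuremath{\mathsf{PP}}}
\newcommand{\nppp}{\ensuremath{\mathsf{NP^{PP}}}}
\newcommand{\conppp}{\ensuremath{\textrm{co-}\mathsf{NP^{PP}}}}
\newcommand{\mindep}{\textsc{MAP-independence}}
\newcommand{\mdep}{\textsc{MAP-dependence}}
\newcommand{\amajsat}{\textsc{A-Majsat}}

\begin{document}

\begin{frontmatter}

\title{Establishing the complexity of MAP-independence using two samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An explanation in a Bayesian network is MAP-independent from a set of unobserved variables if no observation of those variables could overturn it. Kwisthout showed that the threshold version of this property is \conppp-complete. His proof relies on the completeness of a quantified majority satisfiability problem, and most of the work lies in that result. In this paper we give a short proof directly from the definition of \conppp. The unobserved variables hold claims about the queries of an oracle machine, and the network checks one random claim using two samples. A single sum-of-squares identity shows that the reduction is correct. The only external result used is the simulation of polynomial-time algorithms by Boolean circuits.
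\end{abstract}

\begin{highlights}
\item We prove \conppp-completeness of \mindep-D with one reduction and no intermediate complete problem.
\item The proof needs no characterization or closure property of a counting class.
\end{highlights}

\end{frontmatter}

\section{Introduction}

A user who receives a diagnosis from a decision support system may wonder whether it would survive the tests that have not been carried out. For Bayesian networks, Kwisthout \cite{Kwisthout22} formalized this question as {\em MAP-independence}: the most probable explanation should stay the same, whichever values a designated set of unobserved variables turns out to have. Later authors developed methods to search for such sets \cite{Renooij22,ValeroLeal23}. The main theorem of \cite{Kwisthout22} states that the associated decision problem, \mindep-D, is \conppp-complete.

Hardness is obtained there from \amajsat\ \cite{Wagner86}, which asks whether a Boolean formula is satisfied by more than half of the completions of each assignment to a given subset of its variables. The formula is turned into a network in the manner of Cooper \cite{Cooper90} and Park and Darwiche \cite{Park04}. This step is short because \amajsat\ already has the shape of the target problem: one universal quantifier, followed by one threshold test. A machine for \conppp, in contrast, may ask many threshold questions, each depending on the earlier answers. Bridging that gap is the real difficulty, and it is left to the completeness of \amajsat.

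The standard completeness proofs for such satisfiability problems \cite{Littman98,Akmal21} start from Tor\'an's theorem that \nppp\ is obtained by placing an existential quantifier in front of \pp\ \cite{Toran91}, and then encode the resulting machine as a formula while keeping track of the number of solutions. Tor\'an's theorem can be proved by guessing the exact counts behind the oracle answers and verifying them afterwards. Monniaux \cite{Monniaux22} gives an elementary proof of this kind, which is, together with Tor\'an's, the work closest to ours. Alternatively one may guess only the answers, as in \cite{Simas26}, and invoke the closure of \pp\ under truth-table reductions \cite{Fortnow96}.

In this paper we replace this chain by one small randomized test. Its ingredients are classical. Guessing exact counts is Tor\'an's idea; shifting a threshold by comparing a random string with a number goes back to Gill and Simon \cite{Gill77,Simon75}; and multiplying two independent samples is the probabilistic form of squaring a gap function, as in Fenner, Fortnow, and Kurtz \cite{Fenner94}. Our contribution is to apply them to a single randomly chosen query, so that the strict threshold condition of \mindep-D comes out at once and the intermediate problems and conversions are not needed.

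Section \ref{sec:Prelim} fixes notation, and Section \ref{sec:Test} explains how two samples check a claimed probability. Section \ref{sec:Formal} states and proves the theorem. In Section \ref{sec:Conclusion} we compare the proof with the earlier one.

\section{Preliminaries and notation}
\label{sec:Prelim}

A Bayesian network \bn\ consists of a directed acyclic graph on finitely-valued variables and, for each variable, a conditional probability table (CPT) given its parents. The joint distribution $\Pr$ is the product of these tables. CPTs are listed explicitly, with rational entries written in binary. Bold capitals denote sets of variables and bold lower case letters denote joint value assignments. We identify $T$ with $1$ and $F$ with $0$, write $[\,\cdot\,]$ for the truth value of a statement, and write $\ex$ for expectation.

A language is in \pp\ if it has the form $\{q : p(q) > \frac12\}$, where $p(q)$ is the probability that some polynomial-time machine with fair coins accepts $q$. A language is in \conppp\ if its complement is accepted by a non-deterministic polynomial-time machine with an oracle in \pp. As usual, this machine makes binary choices and is clocked, so that its time bound holds whatever answers it receives. Reductions are polynomial-time many-one.

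We use one textbook fact \cite[Theorem 6.6 and Remark 6.7]{Arora09}: {\em for a fixed deterministic polynomial-time algorithm with one output bit, one can construct, in time polynomial in $n$, a Boolean circuit with gates of fan-in at most two that computes this bit on all inputs of length $n$.}

\section{Testing a claimed probability}
\label{sec:Test}

Let $Z$ be a random variable with values in $\{-1,0,1\}$ and let $b$ be an independent fair bit. For these three values of $Z$, the event $Z \geq b$ has probability $0$, $\frac12$, and $1$, respectively. Hence
\begin{equation}
\Pr(Z \geq b) = \tfrac12 + \tfrac12\,\ex Z. \label{eq:coin}
\end{equation}

Now let $M$ be a machine that uses at most $m$ coins on input $q$. We read the coins as a uniformly random binary fraction $u \in U = \{i/2^m : 0 \leq i < 2^m\}$ and denote the output by $M(q,u) \in \{0,1\}$. The acceptance probability $p(q)$ then lies in $U \cup \{1\}$. For a {\em claim} $c \in U \cup \{1\}$ about this probability, put
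\[
d(q,c,u) = M(q,u) - [u < c] \;\in\; \{-1,0,1\}.
\]
Its mean is $p(q) - c$. For independent $u$ and $u'$ we therefore have
\begin{equation}
\ex\big(d(q,c,u)\,d(q,c,u')\big) = (p(q) - c)^2. \label{eq:square}
\end{equation}
So this product is at least $b$ with probability exactly $\frac12$ if the claim is true, and with larger probability if the claim is too high or too low.

For example, let $m = 2$ and let $M$ accept unless $u = 0$, so that $p(q) = \frac34$. The true claim $c = \frac34$ gives $d$ the values $-1,0,0,1$, and the probability is $\frac12$. The false claim $c = \frac12$ gives the values $-1,0,1,1$, and the probability is $\frac{17}{32}$.

\section{Formal problem definition and results}
\label{sec:Formal}

We consider the decision problem of \cite{Kwisthout22}, whose complement is called \mdep-D.

\begin{quote}
\begin{flushleft}
\mindep-D\\
\textbf{Instance:} A Bayesian network \bn\ with its variables divided into evidence variables $\mathbf{E}$, hypothesis variables $\mathbf{H} \neq \varnothing$, variables to be assessed $\mathbf{R} \neq \varnothing$, and remaining variables $\mathbf{I}$; assignments $\mathbf{e}$ to $\mathbf{E}$ and $\mathbf{h^*}$ to $\mathbf{H}$; a rational threshold $s$.\\
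\textbf{Question:} Does $\Pr(\mathbf{h^*},\mathbf{r},\mathbf{e}) > s$ hold for all assignments $\mathbf{r}$ to $\mathbf{R}$?
\end{flushleft}
\end{quote}

\subsection{Construction of the network}

Let $L$ be any language in \conppp. Let $N$ be a non-deterministic oracle machine for its complement, and let $M$ be the probabilistic machine that defines the oracle. Thus $x \notin L$ if and only if $N$ has an accepting run on $x$ in which each query $q$ is answered \yes\ exactly when $p(q) > \frac12$.

Given $x$, compute from the two time bounds a power of two $m$, polynomially bounded in $|x|$, such that $N$ takes at most $m$ steps on $x$ and $M$ takes at most $m$ steps on every string that $N$ has time to write. A {\em transcript} $\mathbf{r}$ consists of $m$ choice bits for $N$ and $m$ claims $c_1,\ldots,c_m \in U \cup \{1\}$. Each claim is stored as an $(m+1)$-bit integer $i$, standing for $\min(i/2^m,1)$. In this way every string of $\ell = m(m+2)$ bits is a transcript. We test a transcript as follows.

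\medskip
\begin{algorithm}[H]
\KwIn{A string $x$ and a transcript $\mathbf{r}$.}
\KwOut{$T$ or $F$.}
Run $N$ on $x$ with the choices in $\mathbf{r}$, answering its $j$-th query $q_j$ with \yes\ exactly when $c_j > \frac12$ (if there is no $j$-th query, $q_j$ is the empty string)\;
\lIf{this run rejects}{\Return{$T$}}
Draw $j \in \{1,\ldots,m\}$, $u,u' \in U$, and $b \in \{0,1\}$, uniformly and independently\;
\Return{$[\,d(q_j,c_j,u)\,d(q_j,c_j,u') \geq b\,]$}\;
\caption{Two-sample test}
\label{alg:test}
\end{algorithm}
\medskip

The test uses no oracle. Its output is a deterministic polynomial-time function of $x$, $\mathbf{r}$, and the $\log_2 m + 2m + 1$ fair bits that make up $j,u,u',b$. We construct a circuit for this function and read it as a Bayesian network $\bn_x$. The bits of $x$ become constant root nodes, all other inputs become uniformly distributed root nodes, and each gate receives its truth table as CPT. Let $\mathbf{R}$ be the set of $\ell$ roots that hold the transcript, and let $H$ be the output gate. Then $\Pr(H = T \mid \mathbf{r})$ is the probability that the test returns $T$. By \eqref{eq:coin} and \eqref{eq:square}, averaged over $j$,
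\begin{equation}
\Pr(H = T \mid \mathbf{r}) =
\begin{cases}
1 & \text{if the run rejects,}\\[3pt]
\displaystyle \frac12 + \frac{1}{2m}\sum_{j=1}^{m} \big(p(q_j) - c_j\big)^2 & \text{if the run accepts.}
\end{cases}
\label{eq:main}
\end{equation}

\subsection{Computational complexity}

\begin{theorem}
\mindep-D is \conppp-complete. Hardness holds without evidence, with a single hypothesis variable, and with all variables binary and having at most two parents.
\end{theorem}

\begin{proof}
For membership, a \no-instance is recognized by guessing $\mathbf{r}$ and learning from the oracle that $\Pr(\mathbf{h^*},\mathbf{r},\mathbf{e}) > s$ fails. It is well known that this inequality can be decided in \pp\ \cite{Littman01}; we include the sampling argument. We may assume $0 \leq s \leq 1$. Let \bn\ have $n$ variables, let $K$ be the product of the denominators of $s$ and of all CPT entries, and let $k$ be the bit length of $K$. Draw uniform $k$-bit integers $t_0,\ldots,t_n$, and put $Z = 0$ if one of them is at least $K$. Otherwise they are uniform on $\{0,\ldots,K-1\}$, so we can use $t_1,\ldots,t_n$ to sample the variables exactly from their CPTs, in topological order. In that case put
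\[
Z = [\text{the sample agrees with } \mathbf{h^*},\mathbf{r},\mathbf{e}] - [t_0 < sK].
\]
Then $\ex Z$ is a positive multiple of $\Pr(\mathbf{h^*},\mathbf{r},\mathbf{e}) - s$. By \eqref{eq:coin}, accepting when $Z \geq b$ decides the inequality in \pp.

For hardness, let $L \in \conppp$. We map $x$, in polynomial time, to the network $\bn_x$ with $\mathbf{R}$ as above, $\mathbf{H} = \{H\}$, $\mathbf{h^*} = T$, $\mathbf{E} = \varnothing$, all other nodes in $\mathbf{I}$, and $s = 2^{-\ell-1}$. Since $\Pr(\mathbf{r}) = 2^{-\ell}$, this is a \no-instance exactly when $\Pr(H = T \mid \mathbf{r}) \leq \frac12$ for some $\mathbf{r}$. By \eqref{eq:main}, this means that some transcript yields an accepting run and has $c_j = p(q_j)$ for all $j$. Such a transcript exists if and only if $x \notin L$:
\begin{itemize}
\item[$\implies$] Since all claims are true, each query in the run is answered as the oracle would answer it. So $N$ accepts $x$ with its actual oracle, and $x \notin L$.
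\item[$\impliedby$] Take an accepting run of $N$ with its actual oracle. Record its choices, pad its queries with empty strings to a list $q_1,\ldots,q_m$, and set $c_j = p(q_j)$. On this transcript, Algorithm \ref{alg:test} reproduces that run step by step, so the run accepts and all claims are true.
\end{itemize}
Hence $x \in L$ if and only if its image is a \yes-instance.
\end{proof}

\begin{corollary}
The complementary problem \mdep-D is \nppp-complete.
\end{corollary}

\section{Conclusion and future work}
\label{sec:Conclusion}

We have proved the main theorem of \cite{Kwisthout22} from the definitions, including its extension to networks without evidence. Our proof shares two routine steps with the earlier route: expressing a computation by gates, and reading gates as CPTs. Only the second is visible in \cite{Kwisthout22}, and we do not claim to shorten it. The simplification lies in the three other steps that stand behind the completeness of \amajsat.

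First, the adaptive oracle calls had to be reduced to one majority test, through a sequence of transformations of counting problems or a closure theorem for \pp. Here identity \eqref{eq:main} does all of this. Second, negating a strict majority gives a non-strict one, so passing from \nppp\ to \amajsat\ requires ties to be broken. Here the strict inequality is automatic, as a sum of squares is positive unless every term vanishes. Third, encoding a computation as a formula introduces auxiliary variables, so the encoding must preserve the number of solutions and the threshold must afterwards be moved back to one half (see \cite{Akmal21} for the care this requires). Here no formula occurs, and a deterministic node in a network leaves the distribution of the other nodes unchanged.

Kwisthout also asks whether finding a largest MAP-independent set is hard for $\mathsf{NP}^{\nppp}$, and reports that the obstacle lies in proving hardness of the satisfiability problem he reduces from. We have not addressed this question. It may be worthwhile to try a direct reduction from oracle machines there as well.

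\end{document}
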